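# A SHORT PROOF OF FINITE-TIME PARETO BOUNDS FOR DECENTRALIZED MULTI-POLICY GRADIENT WITH PERIODIC REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

D-PRMPG is a decentralized multi-objective policy gradient algorithm whose agents recompute their objective weights only periodically. It was announced with an $\mathcal O(1/\sqrt T)$ rate for convex and nonconvex objectives. We show that these statements are false as printed, because they score each agent with its private weights. Scoring with the joint weights of the network, we prove the convex theorem for every agent and every comparison policy, with the algorithm and its schedules unchanged. The proof uses one expanded square and one path inequality. It needs no products of mixing matrices, spectral gap, or averaged iterate. The same two steps prove the nonconvex bound for the projected gradient, where the rate additionally requires slowly moving weights. A counterexample accompanies each correction.

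## 1 INTRODUCTION

In decentralized multi-agent reinforcement learning, agents improve a policy using local rewards and messages from their neighbors. When each agent has several objectives, it must also decide how to weight their gradients. Zhou et al. (2022) stabilize such weights by exponential averaging, and Xu et al. (2025) lower their cost by reusing them for several iterations. D-PRMPG (Anonymous, 2026), called the *source* below, carries this scheme to time-varying networks. We prefix the source's theorem and equation numbers with S. Its main results are Theorem S1 (convex) and Theorem S2 (nonconvex).

An analysis of this algorithm meets three difficulties:

(1) The weights and the update use the same samples, so the weighted gradient is biased.

(2) The agents hold different policies. The standard treatment proves geometric convergence of matrix products, unrolls the iteration around the network average, and bounds a convolution (Ram et al., 2010; Chen et al., 2020).

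(3) The agents hold different weights, and the algorithm never reconciles them.

This leads to the following question:

*Which guarantee does D-PRMPG satisfy, and can it be proved without a separate analysis of consensus?*

The usual proof applies Jensen's inequality to the averaging step and discards the slack. We keep the slack, which is large enough to pay for all disagreement between policies. Appendix A.1 discusses related work and credits the ingredients. Our contributions are as follows:

- We prove the convex $\mathcal O(1/\sqrt T)$ bound for every agent from two elementary lemmas, and the nonconvex bound from the same lemmas. No result of the source or of consensus theory is used.
- We show that Theorems S1 and S2 cannot be proved verbatim. Our Theorem 1 replaces private weights by joint weights. Our Theorem 2 also uses the projected gradient and needs a condition on the weights for its rate.
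- We recover the private-weight convex statement on average over agents, for each agent when the Pareto-optimal policy is unique, and for each agent when the weights agree.

We had access only to the main text of the source, which leaves several constants in (S27) and (S28) undefined. Comparisons with those bounds are therefore up to constants independent of $T$. The counterexamples apply for all values of those constants.

## 2 PRELIMINARIES

This section fixes the notation for value functions, gradients, and objective weights.

### 2.1 MARKOV DECISION PROCESS

Consider finite state and action spaces $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$. Since (S11) is a minimization, we treat $r(s,a)\in[0,1]$ as a cost. A policy is a point of $\Theta=\Delta(\mathcal A)^{|\mathcal S|}$, and its value is
$$v(\theta)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,\theta,\ s_0\sim\mu\Big].$$

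### 2.2 POLICY GRADIENT METHODS

Let $d_\mu^\theta$ be the discounted visitation distribution and $q^\theta$ the action value. The policy gradient used by the algorithm is
$$\frac{\partial v(\theta)}{\partial\theta_{s,a}}=\frac{d_\mu^\theta(s)\,q^\theta(s,a)}{1-\gamma}.\tag{1}$$
We write $\mathcal P$ for Euclidean projection onto $\Theta$. It is nonexpansive, and $\langle x-\mathcal Px,\,y-\mathcal Px\rangle\le0$ for all $y\in\Theta$.

### 2.3 MULTI OBJECTIVE OPTIMIZATION

Let $\Delta(M)$ be the probability simplex in $\mathbb R^M$. A *minimum-norm weight* for gradients $g_1,\dots,g_M$ is a minimizer of $\|\sum_m\lambda_mg_m\|$ over $\lambda\in\Delta(M)$.

## 3 ALGORITHM DESIGN

This section restates the problem and the algorithm, and distinguishes three ways of scoring a policy.

### 3.1 DECENTRALIZED MULTI OBJECTIVE MARKOV DECISION PROCESSES

Agent $i\in[N]$ has objectives $v_{i,1},\dots,v_{i,M}$. As in the updates (S20)–(S21), it holds a copy $\theta_t^i\in\Theta$ of the policy. It also holds a weight $\lambda_t^i\in\Delta(M)$.

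**Definition 1.** *A policy is Pareto optimal if no policy is at least as good on all $NM$ objectives and strictly better on one. It is Pareto stationary if no feasible direction has a negative directional derivative for all $NM$ objectives.*

For $\lambda=(\lambda^1,\dots,\lambda^N)$, define the *local*, *team*, and *joint* scores
$$G_i(\theta,\lambda^i)=\sum_m\lambda^i_mv_{i,m}(\theta),\qquad J(\theta,\lambda^i)=\frac1N\sum_jG_j(\theta,\lambda^i),\qquad G(\theta,\lambda)=\frac1N\sum_jG_j(\theta,\lambda^j).\tag{2}$$

Eq. (S26) puts no agent index on the objectives or the weights, whereas Theorems S1 and S2 insert the private weight $\lambda_t^i$. The printed theorems thus concern $G_i$ or $J$, and Section 5 refutes both readings. The joint score $G$ is a convex combination of the $NM$ objectives in Definition 1. It equals $J$ whenever the agents' weights agree.

### 3.2 DECENTRALIZED MULTI-POLICY GRADIENT WITH PERIODIC REUSE

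Fix a reuse period $R$, deterministic nonincreasing steps $\eta_t>0$, and deterministic $\alpha_t\in[0,1]$. Put $\beta_t=1-\alpha_t$ if $R$ divides $t$, and $\beta_t=0$ otherwise.

Start from any $\theta_1^i\in\Theta$ and $\lambda_0^i\in\Delta(M)$. In round $t$, agent $i$ obtains estimates $\hat g^i_{t,m}$ of $\nabla v_{i,m}(\theta_t^i)$ and computes
$$\lambda_t^i=(1-\beta_t)\lambda_{t-1}^i+\beta_t\hat\lambda_t^i,\qquad g_t^i=\sum_m\lambda^i_{t,m}\hat g^i_{t,m},\tag{3}$$
$$z_t^i=\mathcal P[\theta_t^i-\eta_tg_t^i],\qquad \theta_{t+1}^i=\sum_jw_{ij}(t)z_t^j.\tag{4}$$
In D-PRMPG, the target $\hat\lambda_t^i$ is a minimum-norm weight for the current estimates. Our upper bounds hold for any target in $\Delta(M)$ computed in round $t$.

## 4 THEORETICAL ANALYSIS

This section states the assumptions and the two bounds. Complete proofs are in Appendix A.2.

**Assumption 1.** *The matrices $(w_{ij}(t))$ are deterministic and doubly stochastic. Their diagonal entries and all their nonzero entries are at least $w>0$. The union of their graphs over any $B$ consecutive rounds is strongly connected.*

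**Assumption 2.** *The diameter of $\Theta$ is at most $D$. On $\Theta$, we have $0\le v_{i,m}\le F$ and $\|\nabla v_{i,m}\|\le H$.*

**Assumption 3** (Theorem 2 only). *Each $\nabla v_{i,m}$ is $L$-Lipschitz on $\Theta$, with $L>0$.*

**Assumption 4.** *Let $\mathcal F_t$ be the history before round $t$, and let $\xi^i_{t,m}=\hat g^i_{t,m}-\nabla v_{i,m}(\theta_t^i)$. Then*
$$\mathbb E[\xi^i_{t,m}\mid\mathcal F_t]=0,\qquad \mathbb E\max_m\|\xi^i_{t,m}\|\le\sigma,\qquad \mathbb E\max_m\|\hat g^i_{t,m}\|^2\le H^2.$$

The positive diagonal and Assumption 4 spell out the usual network and sampling conventions, which the source's main text leaves implicit. Assumption 2 holds in every MDP, with $D=\sqrt{2|\mathcal S|}$, $F=1/(1-\gamma)$, and $H=\sqrt{|\mathcal A|}/(1-\gamma)^2$. Exact gradients give $\sigma=0$. For unbiased estimates of variance at most $\sigma_0^2$, take $\sigma=\sqrt M\sigma_0$ and increase $H$ by $\sigma$.

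Sums over $t$ run from $1$ to $T$. Both theorems use the error term
$$\varepsilon_T(c)=\frac1T\Big[cBD+(H^2+2\kappa c^2)\sum_t\eta_t+\sigma D\sum_t\beta_t\Big],\qquad \kappa=\frac{N^2B^2}{w}.\tag{5}$$

**Theorem 1** (Convex objectives). *Suppose that Assumptions 1, 2 and 4 hold and every $v_{j,m}$ is convex on $\Theta$. For every agent $i$ and every fixed $\theta^*\in\Theta$,*
$$\frac1T\sum_t\mathbb E\big[G(\theta_t^i,\lambda_t)-G(\theta^*,\lambda_t)\big]\le\frac{D^2}{2T\eta_T}+\varepsilon_T(H).\tag{6}$$

Take the source's schedule $\eta_t=1-\alpha_t=1/\sqrt t$. Since $\sqrt T\le\sum_t\eta_t\le2\sqrt T$, the right side of (6) is at most
$$\frac CT\sum_t\eta_t+\frac{\sigma D}T\sum_{t:\,R\mid t}(1-\alpha_t)\le\frac{2(C+\sigma D)}{\sqrt T},\qquad C=\frac{D^2}2+HBD+(1+2\kappa)H^2.$$
This has the form of (S27), without its first term. In Pareto terms, no fixed policy beats an agent's iterates on all $NM$ objectives by an expected average margin larger than $\mathcal O(1/\sqrt T)$.

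**Corollary 1** (Private weights). *Under the hypotheses of Theorem 1, let*
$$\Gamma_i=\frac1T\sum_t\mathbb E\big[G_i(\theta_t^i,\lambda_t^i)-G_i(\theta^*,\lambda_t^i)\big].$$

*(a) Even without connectivity, $\frac1N\sum_i\Gamma_i\le D^2/(2T\eta_T)+\varepsilon_T(0)$.*

*(b) If $\theta^*$ is the only Pareto-optimal policy, each $\Gamma_i$ is at most $N$ times that bound.*

*(c) Eq. (6) holds with $J(\cdot,\lambda_t^i)$ in place of $G(\cdot,\lambda_t)$ after adding $\frac{HD}{NT}\sum_{t,j}\mathbb E\|\lambda_t^i-\lambda_t^j\|_1$ to its right side.*

For nonconvex objectives we measure stationarity by the projected gradient
$$\nabla_\Theta G(\theta,\lambda)=2L\Big(\theta-\mathcal P\big[\theta-\tfrac1{2L}\nabla G(\theta,\lambda)\big]\Big).$$
It equals $\nabla G$ when the projection is inactive. If it vanishes, then $\theta$ is Pareto stationary. Let $\Lambda_t=\frac1N\sum_j\|\lambda_t^j-\lambda_{t-1}^j\|_1$, so that $\Lambda_t\le2\beta_t$.

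**Theorem 2** (Nonconvex objectives). *Under Assumptions 1–4, every agent $i$ satisfies*
$$\frac1T\sum_t\mathbb E\|\nabla_\Theta G(\theta_t^i,\lambda_t)\|^2\le\frac{4F+2LD^2}{T\eta_T}+\frac{2F}T\sum_t\Big(\frac1{\eta_t}+2L\Big)\mathbb E\Lambda_t+4L\,\varepsilon_T(H+LD).\tag{7}$$

With $\eta_t=1/\sqrt t$ and $\beta_t\le\eta_t$, this is $\mathcal O(1/\sqrt T)$ provided $\sum_t\sqrt t\,\mathbb E\Lambda_t=\mathcal O(\sqrt T)$. The second term of (S28) needs the same condition. The choice $1-\alpha_t=1/t$ guarantees it. The source's choice $1-\alpha_t=1/\sqrt t$ does not, as Example 4 shows.

**Remark 1.** Because the targets are arbitrary, extra communication restores the team score for every agent. Let the agents start from a common weight and relay their minimum-norm weights through the network, which takes at most $(N-1)B$ rounds. Let all agents use the average of these weights as their target after that delay, with a common default until the first average arrives. Their weights then agree at all times, so both theorems hold with $J(\cdot,\lambda_t^i)$ in place of $G(\cdot,\lambda_t)$.

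## 5 COUNTEREXAMPLES AND ANALYSIS

All four examples satisfy Assumptions 1–4 and use minimum-norm targets with $\eta_t=1-\alpha_t=1/\sqrt t$.

The first two use one state, two actions, $\gamma=\frac12$, $N=M=2$, and $w_{ij}=\frac12$. Write $\theta=(x,1-x)$. The cost vectors $(\frac12,0)$, $(1,0)$, and $(0,\frac12)$ have values $x$, $2x$, and $1-x$. By (1), their gradients at $x=\frac12$ are $a$, $2a$, and $b$, where $a=(\frac32,\frac12)$ and $b=(\frac12,\frac32)$.

Both agents start at $x=\frac12$, with $\lambda_0^1=(1,0)$ and $\lambda_0^2=(0,1)$. The period $R$ is arbitrary. For $R=1$ the initial weights are irrelevant, since $\beta_1=1$.

**Example 1 (Theorem S1 fails with exact gradients).** Give agent 1 the objectives $(x,2x)$ and agent 2 the objectives $(2x,1-x)$. The team objectives are $3x/2$ and $(1+x)/2$. Hence $x^*=0$ is the unique solution of (S11), and it is Pareto optimal.

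The shortest vector on the segment $[a,2a]$ is $a$. The shortest on $[2a,b]$ is $b$, because $\langle b,2a-b\rangle=\frac12>0$. So the weights do not change. The two projected steps are mirror images, and averaging returns both agents to $x=\frac12$.

In every round, agent 1 therefore has gap $\frac12$ under $G_1$ and gap $\frac34$ under $J$. The right side of (S27) tends to zero, a contradiction. The projected gradients of these two scores are nonzero constants, so Theorem 2 also needs the joint score.

**Example 2 (Identical objectives do not suffice).** Give both agents the objectives $(x,1-x)$, so that every policy is Pareto optimal. Let $\mathbf 1=(1,1)$, and let $s=\pm1$ be a fresh fair sign. Agent 1 observes $(a+2s\mathbf 1,\ b+3s\mathbf 1)$, and agent 2 observes $(a+3s\mathbf 1,\ b+2s\mathbf 1)$. Since
$$\langle a+2s\mathbf 1,\ b-a+s\mathbf 1\rangle=3+2s>0,$$
agent 1 always selects the first objective. By symmetry, agent 2 always selects the second. Projection onto the simplex ignores multiples of $\mathbf 1$, so the agents again stay at $x=\frac12$. Agent 1 has gap $\frac12$ against $x^*=0$.

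**Example 3 (Theorem S2 needs the projected gradient).** Take $N=M=1$ and any MDP, convex or not, whose costs are all at least $\frac12$. By (1), the entries of $\nabla v$ sum to at least $|\mathcal A|/(2(1-\gamma)^2)$ at every policy. The left side of (S28) is thus bounded away from zero. Its right side tends to zero because the weight is constant.

**Example 4 (The source's schedule can prevent convergence of the projected gradient).** This example uses smooth objectives that are not claimed to come from an MDP. Take $N=R=1$, $M=4$, exact gradients, and $\Theta=\Delta(2)^2$. Choose orthonormal coordinates $(z,\omega)\in\mathbb C^2\cong\mathbb R^4$ in which $\Theta=K\times\{0\}$, where $K$ is the square $|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le1/\sqrt2$. Let $\varphi=1+2\mathrm i$, let $a_1,\dots,a_4$ be the points $\pm3\pm3\mathrm i$, and put
$$v_m(z,\omega)=1-\epsilon\langle a_m,z\rangle-\epsilon\langle a_m-2\varphi z,\omega\rangle,\qquad 0<\epsilon\le\tfrac1{40}.$$
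Inner products are real, and we may take $L=5\epsilon$.

On $\Theta$, we have $\nabla G=-\epsilon(u,\,u-2\varphi z)$ with $u=\sum_m\lambda_ma_m$. Its norm is smallest at $u=\varphi z$, which is attainable because $|\varphi z|\le\sqrt5<3$. The algorithm becomes
$$u_t=(1-\eta_t)u_{t-1}+\eta_t\varphi z_t,\qquad z_{t+1}=\mathcal P_K[z_t+\epsilon\eta_tu_t].$$
Thus $|u_t|\le\sqrt5$. The error $e_t=|u_t-\varphi z_t|$ satisfies $e_1=0$ and $e_t\le(1-\eta_t)e_{t-1}+5\epsilon\eta_{t-1}$. Since $\eta_{t-1}\le2\eta_t$, induction gives $e_t\le10\epsilon\le\frac14$.

Start at $|z_1|=\frac12$. Every step is shorter than $0.06$. When $\frac14\le|z_t|\le\frac12$, the projection is inactive and $\langle z_t,u_t\rangle\ge|z_t|^2-|z_t|/4\ge0$, so $|z_{t+1}|\ge|z_t|$. Hence $|z_t|\ge\frac14$ for all $t$.

The residual $\rho(z)=|z-\mathcal P_K[z+\varphi z/10]|$ vanishes only if $\varphi z$ lies in the normal cone of $K$ at $z$. In the interior, this forces $z=0$. At $z=(1+y\mathrm i)/\sqrt2$ with $-1\le y<1$, the direction $\mathrm i$ is feasible and $\langle\varphi z,\mathrm i\rangle=(2+y)/\sqrt2>0$. Quarter turns cover the rest of the boundary. By compactness, $\rho\ge\rho_0>0$ on $K\cap\{|z|\ge\frac14\}$, with $\rho_0$ independent of $\epsilon$. If also $\epsilon\le\rho_0/2$, then
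$$\|\nabla_\Theta G(\theta_t,\lambda_t)\|=10\epsilon\,\big|z_t-\mathcal P_K[z_t+u_t/10]\big|\ge10\epsilon(\rho_0-\epsilon)\ge5\epsilon\rho_0\quad\text{for all }t.$$

## 6 CONCLUSION

The slack in the averaging step pays for the disagreement between agents. This gives short proofs of convex and nonconvex bounds for D-PRMPG under the joint weights. The printed per-agent claims are false, and the unmodified algorithm need not approach a Pareto-optimal policy of the team objectives.

## A APPENDIX

### A.1 RELATED WORK

**Stochastic multi-objective optimization.** Zhou et al. (2022) showed that correlation between weights and gradients can prevent convergence, and that averaging the weights controls it. Example 2 uses this correlation. The closest predecessor of the source is Xu et al. (2025), whose single-agent bounds have the same shape as (S27) and (S28). Their nonconvex schedule already limits weight changes to $\mathcal O(1/t)$, so that remedy is not ours.

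**Decentralized optimization.** The closest convex analysis is Ram et al. (2010). In the numbering of its arXiv version, it combines a one-step inequality (Lemma 4.2) with a convolution lemma (3.1), an imported theorem on matrix products (3.2), and an unrolled disagreement estimate (4.1). Our Lemma 1 is that one-step inequality with the slack retained, and our Lemma 2 replaces the other three. Our network factor is $N^2B^2/w$, against order $N^3B/w$ from their estimates.

In the nonconvex case, Chen et al. (2020) use the same consensus machinery together with Lipschitz continuity of the proximal map. We need neither. Alghunaim (2026) avoids unrolling for gradient tracking by constructing a time-varying norm, with contraction of matrix products as a hypothesis.

**Ingredients.** The exact loss of variance under averaging is central to Nedić et al. (2009). Cauchy–Schwarz along a path is the classical Poincaré argument (Diaconis & Stroock, 1991). Absorbing a linear error into a quadratic decrease appears in random projection methods (Nedić, 2011). The summation (12) is from Zinkevich (2003), and the potential in Theorem 2 adapts the Moreau envelope argument of Davis & Drusvyatskiy (2019). Our simplification is to apply the path argument in space and time inside the optimization inequality, so that no consensus rate has to be proved.

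### A.2 PROOFS

Define the mean squared distance to $y$, the movement along edges, and the disagreement:
$$V_t(y)=\frac1N\sum_j\|\theta_t^j-y\|^2,\qquad Q_t=\frac1N\sum_{k,j}w_{kj}(t)\|\theta_{t+1}^k-\theta_t^j\|^2,\qquad \delta_t=\max_{k,j}\|\theta_t^k-\theta_t^j\|.$$
Also put
$$I_t(y)=\frac1N\sum_j\big\langle\nabla G_j(\theta_t^j,\lambda_t^j),\ \theta_t^j-y\big\rangle.$$

**Lemma 1.** *For every $\mathcal F_t$-measurable $y\in\Theta$,*
$$\mathbb E\,I_t(y)\le\mathbb E\Big[\frac{V_t(y)-V_{t+1}(y)}{2\eta_t}-\frac{Q_t}{4\eta_t}\Big]+H^2\eta_t+\sigma D\beta_t.\tag{8}$$

*Proof.* The point $\theta_{t+1}^k$ is the mean of the points $z_t^j$ under the weights $w_{kj}(t)$. Apply the bias–variance identity and average over $k$. Since the columns sum to one,
$$V_{t+1}(y)+\frac1N\sum_{k,j}w_{kj}(t)\|\theta_{t+1}^k-z_t^j\|^2=\frac1N\sum_j\|z_t^j-y\|^2\le\frac1N\sum_j\|\theta_t^j-\eta_tg_t^j-y\|^2.$$
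Because $\|z_t^j-\theta_t^j\|\le\eta_t\|g_t^j\|$, we have $\|\theta_{t+1}^k-z_t^j\|^2\ge\frac12\|\theta_{t+1}^k-\theta_t^j\|^2-\eta_t^2\|g_t^j\|^2$. Insert this on the left and expand the square on the right:
$$\frac1N\sum_j\langle g_t^j,\theta_t^j-y\rangle\le\frac{V_t(y)-V_{t+1}(y)}{2\eta_t}-\frac{Q_t}{4\eta_t}+\frac{\eta_t}N\sum_j\|g_t^j\|^2.\tag{9}$$
Assumption 4 gives $\mathbb E\|g_t^j\|^2\le H^2$. By (3),
$$g_t^j-\nabla G_j(\theta_t^j,\lambda_t^j)=(1-\beta_t)\sum_m\lambda^j_{t-1,m}\xi^j_{t,m}+\beta_t\sum_m\hat\lambda^j_{t,m}\xi^j_{t,m}.$$
The first term has mean zero given $\mathcal F_t$. The second has expected norm at most $\sigma\beta_t$. The vector $\theta_t^j-y$ is $\mathcal F_t$-measurable and has norm at most $D$, so taking expectations in (9) gives (8). ∎

The next lemma holds for arbitrary points $\theta_t^j\in\Theta$. It does not use the algorithm.

**Lemma 2.** *For every $c\ge0$,*
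$$\sum_t\Big(c\,\delta_t-\frac{Q_t}{4\eta_t}\Big)\le cBD+2\kappa c^2\sum_t\eta_t.\tag{10}$$

*Proof.* Form an undirected graph on the pairs $(j,s)$ with $t\le s\le t+B$. Whenever $w_{kj}(s)>0$, join $(j,s)$ to $(k,s+1)$ by an edge of length $\|\theta_{s+1}^k-\theta_s^j\|$. The positive diagonal links all copies of each agent, so Assumption 1 makes this graph connected.

Join the two vertices attaining $\delta_t$ by a simple path. Each vertex meets at most two of its edges, so at most $2N$ of them lie between layers $s$ and $s+1$. Their squared lengths sum to at most $NQ_s/w$. The triangle inequality and Cauchy–Schwarz give
$$\delta_t\le\sum_{s=t}^{t+B-1}N\sqrt{2Q_s/w}.\tag{11}$$
Use (11) for $t\le T-B+1$, and use $\delta_t\le D$ for the remaining rounds. Each $s$ occurs at most $B$ times, so $\sum_t\delta_t\le BD+\sum_t\sqrt{2\kappa Q_t}$. Finally, $c\sqrt{2\kappa Q_t}\le Q_t/(4\eta_t)+2\kappa c^2\eta_t$. ∎

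We also use summation by parts. If $0\le a_t\le A$ for all $t$, then
$$\sum_t\frac{a_t-a_{t+1}}{\eta_t}\le\frac{a_1}{\eta_1}+\sum_{t=2}^Ta_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac A{\eta_T}.\tag{12}$$

**Proof of Theorem 1.** Each $G_j(\cdot,\lambda_t^j)$ is convex and $H$-Lipschitz. Therefore
$$I_t(\theta^*)\ge\frac1N\sum_j\big[G_j(\theta_t^j,\lambda_t^j)-G_j(\theta^*,\lambda_t^j)\big]\ge G(\theta_t^i,\lambda_t)-G(\theta^*,\lambda_t)-H\delta_t.\tag{13}$$
Insert this into Lemma 1 with $y=\theta^*$ and sum over $t$. By (12), the terms in $V_t$ total at most $D^2/(2\eta_T)$. By Lemma 2 with $c=H$, the remaining terms total at most $T\varepsilon_T(H)$. ∎

**Proof of Corollary 1.** (a) Repeat the preceding proof using only the first inequality in (13), and discard $-Q_t/(4\eta_t)$.

(b) Fix one objective. Among its minimizers, choose a policy minimizing the sum of all objectives. This policy is Pareto optimal, so it equals $\theta^*$. Thus $\theta^*$ minimizes every objective, all $\Gamma_j$ are nonnegative, and $\Gamma_i\le\sum_j\Gamma_j$.

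(c) We have $J(\cdot,\lambda_t^i)-G(\cdot,\lambda_t)=\frac1N\sum_{j,m}(\lambda^i_{t,m}-\lambda^j_{t,m})v_{j,m}$ and $|v_{j,m}(\theta_t^i)-v_{j,m}(\theta^*)|\le HD$. Combine these with (6). ∎

**Proof of Theorem 2.** Define
$$\Psi_t=\min_{y\in\Theta}\Big\{G(y,\lambda_{t-1})+\frac L2V_t(y)\Big\}\in\Big[0,\ F+\frac{LD^2}2\Big].$$
Let $y_t$ be the lexicographically smallest minimizer, which is $\mathcal F_t$-measurable. The entries of $\lambda_t^j-\lambda_{t-1}^j$ sum to zero and $0\le v_{j,m}\le F$. Hence $|G(y,\lambda_t)-G(y,\lambda_{t-1})|\le F\Lambda_t/2$ on $\Theta$. Testing the minimum that defines $\Psi_{t+1}$ at $y_t$ gives
$$\frac L2\big[V_t(y_t)-V_{t+1}(y_t)\big]\le\Psi_t-\Psi_{t+1}+\frac{F\Lambda_t}2.\tag{14}$$

Write $\theta=\theta_t^i$ and $p=\mathcal P[\theta-\nabla G(\theta,\lambda_t)/(2L)]$. Use smoothness in place of convexity in (13), and then compare the minimizer $y_t$ with $p$:
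$$\begin{aligned}I_t(y_t)&\ge G(\theta,\lambda_t)-G(y_t,\lambda_t)-\frac L2V_t(y_t)-H\delta_t\\&\ge G(\theta,\lambda_t)-G(p,\lambda_t)-\frac L2V_t(p)-H\delta_t-F\Lambda_t.\end{aligned}$$
The projection inequality gives $\langle\nabla G(\theta,\lambda_t),\theta-p\rangle\ge2L\|\theta-p\|^2$. By smoothness, $G(\theta,\lambda_t)-G(p,\lambda_t)\ge\frac{3L}2\|\theta-p\|^2$. Also $V_t(p)\le\|\theta-p\|^2+2D\delta_t$. Since $\nabla_\Theta G(\theta,\lambda_t)=2L(\theta-p)$, we obtain
$$I_t(y_t)\ge\frac{\|\nabla_\Theta G(\theta_t^i,\lambda_t)\|^2}{4L}-(H+LD)\delta_t-F\Lambda_t.\tag{15}$$

Insert (14) and (15) into Lemma 1 with $y=y_t$, and sum over $t$. Apply (12) to $\Psi_t$, and apply Lemma 2 with $c=H+LD$:
$$\frac1{4L}\sum_t\mathbb E\|\nabla_\Theta G(\theta_t^i,\lambda_t)\|^2\le\frac{F+LD^2/2}{L\eta_T}+F\sum_t\Big(\frac1{2L\eta_t}+1\Big)\mathbb E\Lambda_t+T\varepsilon_T(H+LD).$$
Multiplying by $4L/T$ gives (7). ∎
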